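# LINEAR PROGRAMMING BOUNDS FOR THE STABILITY NUMBER VIA GRAPH-DEPENDENT MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Klerk and Pasechnik [*SIAM J. Optim.*, 12 (2002), pp. 875–892] bounded the stability number $\alpha$ of a graph by multiplying a copositive quadratic form by $(z_1+\dots+z_n)^r$ and inspecting the signs of the coefficients. Their bound rounds down to $\alpha$ precisely when $r\ge\alpha^2-1$. We ask how many liftings are needed if the multiplier may be any nonzero form of degree $r$ with nonnegative coefficients. We show that the error of the resulting bound is $(\kappa+o(1))\alpha^3/r^2$ as $\alpha$ and $r/\alpha$ tend to infinity, uniformly over all graphs, whatever their number of vertices. Here $\kappa=4|a_1|^3/27$, where $a_1$ is the first zero of the Airy function. The least number of liftings is therefore $(1.376\ldots+o(1))\alpha^{3/2}$ for every graph as $\alpha\to\infty$. If $n\ge r+2$, a single multiplier serving all $n$-vertex graphs with stability number $\alpha$ gives no improvement on the original bound. For $\alpha=2$ we find the new bound exactly for all $r\ge1$.

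**Key words.** stability number, copositive cone, linear programming, Pólya's theorem, lifting

**AMS subject classifications.** 90C05, 05C69, 90C25, 05C35

## 1. Introduction

A quadratic form is copositive if its product with some nonzero form with nonnegative coefficients again has nonnegative coefficients. De Klerk and Pasechnik [8] applied this test, with Pólya's multiplier $(z_1+\dots+z_n)^r$, to their copositive formulation of the stability number $\alpha$. Using a bound of Powers and Reznick [13], they showed that $r=\alpha^2$ liftings give $\alpha$ after rounding. This number does not depend on the number $n$ of vertices.

Peña, Vera, and Zuluaga [12] subsequently showed that exactly $\alpha^2-1$ liftings are needed. The semidefinite scheme of [8] is stronger: Baek and Vargas [3] recently proved that it is exact after $\alpha-1$ liftings. One may therefore ask whether the exponent $2$ is the price of using only linear inequalities, or is due to the choice of multiplier.

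In this paper we answer this question. With the best multiplier, the number of liftings is asymptotic to $1.376\ldots\alpha^{3/2}$ as $\alpha\to\infty$. Both the upper and the lower estimate hold uniformly over all graphs.

For binary quadratic forms the least degree of a multiplier is classical; see Curtiss [5] and Motzkin and Straus [10]. Variable multipliers were used in optimization hierarchies by Ahmadi and Hall [1], and in semidefinite bounds for $\alpha$ by Vargas, Vera, and Dickinson [15]. Our bound is the linear programming counterpart of the one in [15].

The main difficulty is that $n$ may be arbitrarily large compared with $r$. We show that in this range nothing is gained unless the multiplier depends on the graph. We therefore define the coefficient of a monomial in terms of the subgraph on its variables. The construction is first made for disjoint unions of cliques, and is then extended to all graphs via a stability version of Turán's theorem.

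### 1.1. Preliminaries

Let $G=(V,E)$ have $n$ vertices, adjacency matrix $A$, and stability number $\alpha=\alpha(G)$. With $e$ the all-one vector, put
$$p_t(z):=z^T\left(t(I+A)-ee^T\right)z.$$
This form is nonnegative on $\mathbb R^n_+$ if and only if $t\ge\alpha$ [8, 9]. The bound $\zeta^{(r)}(G)$ of [8] is the least $t$ for which $(e^Tz)^rp_t$ has nonnegative coefficients. By [12],
$$\zeta^{(r)}(G)=\binom{r+2}{2}\Big/\,\mathrm{ed}(r+2,\alpha),\tag{1}$$
where $\mathrm{ed}(m,\alpha)$ is the number of edges obtained by dividing $m$ vertices as evenly as possible into $\alpha$ disjoint cliques. A zero denominator means $\zeta^{(r)}=\infty$.

The Airy function satisfies $\mathrm{Ai}''(y)=y\,\mathrm{Ai}(y)$. It is positive to the right of its largest zero $a_1=-2.3381\ldots$, it decreases on $[0,\infty)$, and $\mathrm{Ai}'(y)/\mathrm{Ai}(y)\sim-\sqrt y$ as $y\to\infty$. We set
$$\kappa:=\tfrac4{27}|a_1|^3=1.8936\ldots.$$

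We write $\nabla\varphi(k):=\varphi(k)-\varphi(k-1)$ and $y_+:=\max\{y,0\}$. Angle brackets $\langle\cdot\rangle$ denote the average over an index $a=1,\dots,\alpha$.

## 2. The stability number via free multipliers

A *multiplier* is a nonzero form with nonnegative coefficients. Define
$$\eta^{(r)}(G):=\inf\{t:\ q\,p_t\text{ has nonnegative coefficients for some multiplier }q\text{ of degree }r\}.$$
For fixed $t$ this is a linear feasibility problem, once the coefficients of $q$ are normalized to sum to one. Clearly $\alpha\le\eta^{(r+1)}(G)\le\eta^{(r)}(G)\le\zeta^{(r)}(G)$.

**Lemma 2.1.** *If $G_0$ is the edgeless graph on $\alpha(G)$ vertices, then $\eta^{(r)}(G)\ge\eta^{(r)}(G_0)$.*

*Proof.* View a feasible $q$ as a polynomial in the variables outside a maximum stable set. Take a monomial of least degree with nonzero coefficient $q_0$. Its coefficient in $qp_t$ is $q_0$ times the form $p_t$ of $G_0$, and $q_0$ is a multiplier of degree at most $r$. □

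We next show that the multiplier has to depend on the graph.

**Theorem 2.2.** *Let $n\ge\max\{\alpha,r+2\}$. Suppose that one multiplier $q$ of degree $r$ makes the coefficients of $qp_t$ nonnegative for every graph $G$ on $\{1,\dots,n\}$ with stability number $\alpha$. Then $t\ge\zeta^{(r)}(G)$.*

*Proof.* By averaging over permutations we may assume that $q$ is symmetric. Take a monomial of $q$ with the largest number of distinct variables, and multiply it by two further variables. Let $W$ be the set of variables with exponent one in the result, so that $2\le|W|\le r+2$.

The monomials of $q$ which divide the result are exactly those obtained by deleting two members of $W$, and they have equal coefficients. Hence $t$ times the number of edges in $W$ is at least $\binom{|W|}2$. Let $G$ consist of $\alpha$ disjoint cliques which divide $W$ as evenly as possible. Then (1) gives $t\ge\zeta^{(|W|-2)}(G)\ge\zeta^{(r)}(G)$. □

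From now on $m:=r+2$, and $F$ denotes a graph on $\{1,\dots,m\}$ with $\alpha(F)\le\alpha$ and adjacency matrix $(a_{ij})$.

**Lemma 2.3.** *Let $f$ be a positive, isomorphism-invariant function on graphs with $r$ vertices. If*
$$\sum_{i\ne j}(ta_{ij}-1)\,f(F-i-j)\ge0\tag{2}$$
*for every such $F$, then $\eta^{(r)}(G)\le t$ for every $G$ with $\alpha(G)=\alpha$.*

*Proof.* For a tuple $v$ of vertices of $G$, let $F_v$ be the graph on its positions in which $i\ne j$ are adjacent if $v_i$ and $v_j$ are equal or adjacent. Then $\alpha(F_v)\le\alpha$. Put $q:=\sum_{v\in V^r}f(F_v)z_{v_1}\cdots z_{v_r}$. Symmetrizing over positions shows that $m(m-1)qp_t$ is the sum, over $v\in V^m$, of $z_{v_1}\cdots z_{v_m}$ times the left-hand side of (2) for $F_v$. □

### 2.1. Approximation by unions of cliques

By a *partition* of $F$ we mean a partition of its vertices into $\alpha$ classes, some possibly empty. A pair of vertices is *bad* if it is a nonedge within a class or an edge between two classes. For $x\in\mathbb R^m_+$ put
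$$\bar X:=\frac1\alpha\sum_ix_i,\qquad S(x):=\sum_ix_i^2+\sum_{i\ne j}a_{ij}x_ix_j-\alpha\bar X^2.$$
Part (i) below is a weighted form of an argument of Füredi [6]. Part (ii) uses the analysis of random pivoting by Ailon, Charikar, and Newman [2].

**Lemma 2.4.** (i) *For each $x\ge0$ there is a partition, whose classes have total $x$-weights $X'_a$, such that*
$$S(x)\ge\sum_a(X'_a-\bar X)^2+\frac23\sum_{\{i,j\}\text{ bad}}x_ix_j.$$

(ii) *There are numbers $\pi_\tau\ge0$, indexed by triples $\tau$ of vertices, and a partition with at most $\sum_\tau\pi_\tau$ bad pairs, such that*
$$S(x)\ge\frac29\sum_\tau\pi_\tau\min_{i\in\tau}x_i^2\qquad\text{for all }x\ge0.$$

*Proof.* Repeatedly choose a vertex (the pivot) of the remaining graph, and remove its closed neighborhood as the next class. The pivots form a stable set, so at most $\alpha$ classes arise.

(i) Always choose a pivot whose remaining closed neighborhood has least weight. For every vertex, its nonneighbors in its own class then weigh no more than its neighbors in later classes. Let $W_0$ and $W_1$ be the sums of $x_ix_j$ over the bad nonedges and the bad edges, respectively. It follows that $2W_0\le W_1$. Now use $S(x)=\sum_a(X'_a-\bar X)^2+2(W_1-W_0)$.

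(ii) Choose the pivots uniformly at random. If $\tau$ induces a path, let $\pi_\tau$ be the probability that one of its vertices becomes a pivot while all three remain. Otherwise let $\pi_\tau=0$. In this event each of the three vertices is equally likely to be the pivot, and the other two become a bad pair. Every bad pair arises in this way exactly once. Thus the expected number of bad pairs is $\sum_\tau\pi_\tau$, and $\sum_{\tau\ni i,j}\pi_\tau/3\le1$ for each pair $\{i,j\}$. Every induced three-vertex path contains a bad pair of the partition in (i), and the inequality follows. □

## 3. Weights for disjoint unions of cliques

To see what is required, let $F$ consist of cliques of sizes $\beta_1,\dots,\beta_\alpha$. Suppose that $f(F)=\prod_a\prod_{k=1}^{\beta_a}k/u(k)$ on such graphs, and put $u(0)=0$ and $\bar u=\langle u(\beta_a)\rangle$. The left-hand side of (2) is then $f(F)$ times
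$$t\sum_a(u(\beta_a)-\bar u)^2+\alpha(t-\alpha)\bar u^2-(t-1)\sum_au(\beta_a)\nabla u(\beta_a).$$
Pólya's multiplier corresponds to $u(k)=k$. To reduce the last term, we will make $u$ constant on a long interval around the mean clique size
$$D:=m/\alpha.$$
The sharp constant requires a further correction, depending on the distribution of the sizes, which we describe first. Throughout, we fix numbers $\kappa<\kappa_1<\kappa_2<\kappa_3$.

### 3.1. The distribution of the clique sizes

The correction is a smoothed transport penalty, and the next lemma is a one-dimensional relative of the transport inequalities of Otto and Villani [11]. The Airy density in its proof also occurs, with the same constant, in phase estimation [7].

**Lemma 3.1.** *There are $\gamma\in(0,1)$ and $\delta\in(0,\frac1{10})$ with the following property. For all $K,M\ge1$ there exist a nondecreasing Lipschitz function $Z:\mathbb R\to[5\delta,1/\delta]$ and a smooth distribution function $\sigma$, with $\sigma'$ supported in $[-1,1]$, such that for all $\alpha$ and all $y_1,\dots,y_\alpha\in[0,K]$ the functions*
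$$R(w):=\langle\sigma(w-y_a)\rangle,\qquad \xi(y):=M\int\big(w-Z(R(w))\big)\sigma'(w-y)\,dw$$
*satisfy*
$$M(y-1/\delta)\le\xi(y)\le M(y-5\delta),\qquad\langle\xi(y_a)\rangle=M(\langle y_a\rangle-1),\tag{3}$$
$$\langle\xi'(y_a)\rangle\le\gamma\langle\xi(y_a)^2\rangle+\kappa_1.\tag{4}$$

*Proof.* The functions $y\mathrm{Ai}^2-\mathrm{Ai}'^2$, $\ y^2\mathrm{Ai}^2-y\mathrm{Ai}'^2+\mathrm{Ai}\,\mathrm{Ai}'$, and $\mathrm{Ai}\,\mathrm{Ai}'$ have derivatives $\mathrm{Ai}^2$, $3y\mathrm{Ai}^2$, and $\mathrm{Ai}'^2+y\mathrm{Ai}^2$, respectively. Integration over $[a_1,\infty)$ shows that a positive multiple $\psi$ of $\mathrm{Ai}(a_1+\frac23|a_1|y)$, $y\ge0$, satisfies
$$\int\psi^2=\int y\psi^2=1,\qquad\int\psi'^2=\kappa.$$
This function is unimodal. Subtract a small constant, take the positive part, and rescale the values and the argument. We obtain a new $\psi$, supported on a compact interval in $(0,\infty)$ and positive in its interior, with $\int\psi^2=\int y\psi^2=1$ and $\int\psi'^2<\gamma\kappa_1$ for some $\gamma<1$. Choose $\delta$ so that the support lies in $(5\delta,1/\delta)$.

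Let $Z_0$ be the quantile function of the density $\psi^2$, and put $H:=\psi^2\circ Z_0$. Then $H$ is absolutely continuous, and
$$Z_0'=1/H,\qquad H(0)=H(1)=0,\qquad\int_0^1H'^2=4\int\psi'^2.$$
For small $\epsilon>0$ define $Z$ on $[0,1]$ by $Z'=1/(H+\epsilon)$ and $\int_0^1Z=1$, and extend it by constants. Since $Z\to Z_0$ uniformly as $\epsilon\to0$, its range is as required. Take $\sigma'$ even, unimodal, and supported in $[-\epsilon,\epsilon]$. Then $\sigma(1-\sigma)\le\epsilon\sigma'$.

Put $\rho:=R'$, $Q:=Z\circ R$, and $\xi_0(w):=M(w-Q(w))$. We have $\xi(y)=\mathbb E\,\xi_0(y+W)$, where $W$ has density $\sigma'$. Together with $\int Q\rho=1$, this gives (3). Moreover,
$$\langle\xi'(y_a)\rangle=\int\xi_0'\rho=M\Big(1-\int Q'\rho\Big),$$
so in proving (4) we may assume that $\int Q'\rho\le1$. Integrating over $[-1,K+1]$, we find
$$\int\xi_0'\,(\rho-H(R))=-M\int\frac{(\rho-H(R)-\epsilon)(\rho-H(R))}{H(R)+\epsilon}\le\frac{M(K+2)\epsilon}4,$$
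$$\int\xi_0'H(R)=-\int\xi_0H'(R)\rho\le\gamma\int\xi_0^2\rho+\frac1\gamma\int\psi'^2.$$

It remains to compare $\int\xi_0^2\rho$ with $\langle\xi(y_a)^2\rangle$. Their difference is $\langle\operatorname{Var}\xi_0(y_a+W)\rangle$. If $W'$ is an independent copy of $W$, then
$$\operatorname{Var}Q(y+W)\le\frac{\mathbb E|Q(y+W)-Q(y+W')|}{2\delta}=\frac1\delta\int Q'(y+w)\,\sigma(w)(1-\sigma(w))\,dw.$$
The average of this over the $y_a$ is at most $(\epsilon/\delta)\int Q'\rho\le\epsilon/\delta$. The difference is therefore at most $2M^2(\epsilon^2+\epsilon/\delta)$, and (4) holds once $\epsilon$ is small enough. □

### 3.2. A weight with a long flat part

Put $P:=\delta D$.

**Lemma 3.2.** *There are constants $\Lambda,C_1\ge1$, depending only on $\delta$, such that for each $s\ge1$ and all sufficiently large $D$ there is a function $\varphi:\mathbb Z\to\mathbb R$ with the following properties for $k\ge1$. Here $u(0):=0$ and $u(k):=k\exp\big((k-1)\varphi(k-1)-k\varphi(k)\big)$.*

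(a) *One has $0\le\varphi(k)\le\Lambda$ and*
$$\frac{D}{C_1(k+D)^2}\le-\nabla\varphi(k)\le\frac{C_1}{k+D},\qquad|\nabla^2\varphi(k)|\le\frac{C_1}{(k+D)^2},\qquad|\nabla^3\varphi(k)|\le\frac{C_1}{D^{5/2}}.$$

(b) *One has $u(k)\le P$ for $k\le2D/\delta$, and $u(k)\ge P$ for $k\ge3P$.*

(c) *One has $u(k)\le k$, $|\nabla u(k)|\le C_1$, and $u(k)|\nabla u(k)|\le C_1\big(s+(u(k)-P)^2/s\big)$.*

*Proof.* In this proof, implied constants depend only on $\delta$. The function $\mu(y):=\frac12(y+\sqrt{y^2+4sD})$ satisfies
$$0\le\mu(y)-y_+\le\min\{\sqrt{sD},\,sD/|y|\},\qquad\mu'=\frac{\mu^2}{\mu^2+sD},\qquad0\le\mu''\le D^{-1/2}.$$
Fix a smooth nonincreasing $\chi$ which equals $1$ on $(-\infty,2]$ and $0$ on $[3,\infty)$. For real $k\ge P/4$ put
$$u_0(k):=P-\chi(k/P)\,\mu(P-k)+\big(1-\chi(\delta k/D)\big)\,\mu(k-4D/\delta).$$
This function satisfies (b) and lies within $\sqrt{sD}$ of $\min\{k,P\}+(k-4D/\delta)_+$. For large $D$ we have $0\le k-u_0=O(D)$ and $1\le k/u_0=O(1)$. Where a cutoff is not constant, the corresponding value of $\mu$ is $O(s)$. Hence
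$$0\le u_0'\le1,\qquad u_0'=O\big((s+(u_0-P)^2/s)/D\big),\qquad u_0''=O(D^{-1/2}).\tag{5}$$

Define $h:=\Lambda h_1+h_2$, where
$$h_1(k):=(1-k/P)\chi(8k/P),\qquad h_2(k):=\big(1-\chi(8k/P)\big)\log\frac k{u_0(k)},$$
and $h_2(k)=0$ for $k\le P/4$. Let $\varphi(k):=(h(1)+\dots+h(k))/k$. For $k\le P/4$ this is affine with slope $-\Lambda/(2P)$, and we extend it affinely to $k\le0$. We have
$$k\nabla\varphi(k)=h(k)-\varphi(k-1),\qquad k\nabla^j\varphi(k)=\nabla^{j-1}h(k)-j\nabla^{j-1}\varphi(k-1)\quad(j=2,3).\tag{6}$$

The function $h_1$ is nonincreasing, with $h_1(j)-h_1(k)\ge1/8$ for $j\le P/8$ and $k>P/4$. Also $0\le h_2(k)=O(D/k)$. For $k>P/4$ this gives
$$\varphi(k-1)-h(k)\ge\frac{\Lambda\lfloor P/8\rfloor/8-O(D)}k\ge\frac Dk,$$
if $\Lambda$ is large enough in terms of $\delta$. This proves the lower bound on $-\nabla\varphi$, and thus $0\le\varphi\le\Lambda$. The other bounds in (a) follow from (6), because $h=O(1)$, $h'=O(1/(k+D))$, and $h''=O(D^{-3/2})$.

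Finally, $u(k)=k\exp(-h(k))\le k$ has bounded derivative, and equals $u_0(k)$ for $k\ge3P/8$. This gives (b) and the first two parts of (c). If $|u(k)-P|<P/2$, then $k>P/2$, and the last part follows from (5). Otherwise $u(k)\le3|u(k)-P|\le\frac32\big(s+(u(k)-P)^2/s\big)$, and it follows again. □

### 3.3. The inequality for cliques

We now fix the parameters in order. Put
$$c_0:=\frac1{1+\exp(\Lambda+1)},\qquad K:=\frac4{c_0},\qquad s:=40KC_1,\qquad\gamma_1:=\frac{1+\gamma}2.$$
Choose $M\ge1$ and then $\nu>0$ such that
$$\frac{2C_1s}{(M\delta)^2}\le(\gamma_1-\gamma)\delta^2,\qquad2M\nu\le\min\Big\{\frac1{20K},\frac{(\kappa_2-\kappa_1)\delta^2}2\Big\}.\tag{7}$$
Take $Z$ and $\sigma$ from Lemma 3.1. Until the end of section 4.1, implied constants may depend on the fixed parameters. The symbol $o(\cdot)$ refers to $D\to\infty$, and in section 4.1 to $\alpha,D\to\infty$. All estimates are uniform in the graphs, subsets, and sizes involved.

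Given a continuous function $\tilde R$ on $[-1,K+1]$, define
$$g(y):=M\int_{-1}^{K+1}\big(w-Z(\tilde R(w))\big)\big(\sigma(w-y)-\sigma(w)\big)\,dw,\tag{8}$$
$$\tilde u(k):=u(k)\exp\Big(g\big(\tfrac{k-1}D\big)-g\big(\tfrac kD\big)\Big).$$
Each derivative of $g$ is bounded independently of $\tilde R$. In particular, $\tilde u(k)=u(k)+O(1)$ for $k\le KD$. We also need the truncated square
$$T(y):=\min\{y^2,D^{3/2}\}.$$

**Lemma 3.3.** *Let $\beta_1,\dots,\beta_\alpha\in[0,KD]$ be integers with $(1-\nu)D\le\langle\beta_a\rangle\le D$. Let $R$ be as in Lemma 3.1 for $y_a=\beta_a/D$, and assume that $\|\tilde R-R\|_\infty\le D^{-1/2}$. Put $L_a:=\tilde u(\beta_a)\nabla\tilde u(\beta_a)$, with $L_a=0$ if $\beta_a=0$. If $D$ is sufficiently large, then for every real $c$,*
$$\langle L_a\rangle\le\gamma_1\langle T(\tilde u(\beta_a)-c)\rangle+\kappa_2\delta^2.$$

*Proof.* Write $\xi_a=\xi(y_a)$. Let $\operatorname{cl}$ be the projection onto $[-D^{2/3},D^{2/3}]$, and put $\omega_a:=\operatorname{cl}(u(\beta_a)-P)$. On $[0,K]$ we have $-g'=\xi+o(1)$ and $-g''=\xi'+o(1)$. Hence
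$$\tilde u(\beta_a)=u(\beta_a)+\frac{u(\beta_a)}D\xi_a+o(1),\qquad L_a\le\frac{u(\beta_a)^2}{D^2}\xi'(y_a)+2u(\beta_a)|\nabla u(\beta_a)|+o(1).\tag{9}$$

If $4\delta\le y_a\le2/\delta$, then $\omega_a=\nabla u(\beta_a)=0$. Otherwise $|\xi_a|\ge M\delta$ and $\xi_a\omega_a\ge0$, by (3) and Lemma 3.2(b). Consequently
$$L_a\le\delta^2\xi'(y_a)+2C_1\Big(\frac{s\,\xi_a^2}{(M\delta)^2}+\frac{\omega_a^2}s\Big)+o(1).$$
Indeed, this follows from (9) and Lemma 3.2(c) if $|\omega_a|<D^{2/3}$, and from $L_a=O(D)$ otherwise. By (4) and (7),
$$\langle L_a\rangle\le\gamma_1\delta^2\langle\xi_a^2\rangle+\frac{\langle\omega_a^2\rangle}{20K}+\kappa_1\delta^2+o(1).\tag{10}$$

Next, (9) implies that
$$\operatorname{cl}(\tilde u(\beta_a)-P)=\delta\xi_a+\omega_a+o(1+|\omega_a|).$$
Here the error is $o(1)$ if $|\omega_a|\le\frac12D^{2/3}$, and $O(1)$ otherwise. For large $D$ we have $T(y-y')\ge(\operatorname{cl}y-\operatorname{cl}y')^2$. Taking variances over the index $a$, and using $\xi_a\omega_a\ge0$ and $|\langle\xi_a\rangle|\le M\nu$, we obtain
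$$\begin{aligned}\langle T(\tilde u(\beta_a)-c)\rangle&\ge\operatorname{Var}(\delta\xi_a+\omega_a)-o(1+\langle\omega_a^2\rangle)\\&\ge\delta^2\langle\xi_a^2\rangle+\operatorname{Var}(\omega_a)-(2M\nu+o(1))(1+\langle\omega_a^2\rangle).\end{aligned}\tag{11}$$

Since $3/4\le\langle y_a\rangle\le1$, at least half of the indices have $y_a\le2$, and thus $\omega_a\le0$. A fraction of at least $1/(4K)$ have $y_a\ge1/2$, and thus $\omega_a\ge0$. Therefore $\langle\omega_a\rangle^2\le4K\operatorname{Var}(\omega_a)$, so that $\operatorname{Var}(\omega_a)\ge\langle\omega_a^2\rangle/(5K)$. Multiplying (11) by $\gamma_1\in(\frac12,1)$ and comparing with (10) gives the result, by (7). □

## 4. Application to arbitrary graphs

We are now ready for the main theorem.

**Theorem 4.1.** *For every $\varepsilon>0$ there is an $N$ such that, for every graph $G$ with $\alpha=\alpha(G)\ge N$ and every $r\ge N\alpha$,*
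$$(\kappa-\varepsilon)\frac{\alpha^3}{r^2}\le\eta^{(r)}(G)-\alpha\le(\kappa+\varepsilon)\frac{\alpha^3}{r^2}.$$

Since $\eta^{(r)}$ is nonincreasing in $r$, we obtain the following.

**Corollary 4.2.** *As $\alpha=\alpha(G)\to\infty$, the least $r$ with $\lfloor\eta^{(r)}(G)\rfloor=\alpha$ is $(\sqrt\kappa+o(1))\alpha^{3/2}$, uniformly in $G$. Here $\sqrt\kappa=1.376\ldots$.*

*Remark* 4.1. Similarly, as $\alpha\to\infty$ and $\varepsilon\to0$, the least $r$ with $\eta^{(r)}(G)\le(1+\varepsilon)\alpha$ is asymptotic to $\alpha\sqrt{\kappa/\varepsilon}$. The corresponding bound in [8, Remark 4.1] is $\alpha/\varepsilon$.

### 4.1. Proof of the upper bound

We will verify (2) for $t:=\alpha(1+\kappa_3/D^2)$ when $\alpha$ and $D$ are large. This suffices, because $t-\alpha\le\kappa_3\alpha^3/r^2$ and $\kappa_3>\kappa$ is arbitrary.

**The function $f$.** For $U\subseteq V(F)$ and $v\in U$, let $d_v=d_v^U$ be one plus the number of neighbors of $v$ in $U$. For $w\in[-1,K+1]$ put
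$$\theta_w(k):=\frac{\sigma(w-k/D)-\sigma(w)}k,\qquad R_U(w):=\sigma(w)+\frac1\alpha\sum_{v\in U}\theta_w(d_v).$$
If $U$ induces disjoint cliques of sizes $\beta_1,\dots,\beta_\alpha\ge0$, then $R_U$ is the function $R$ for $y_a=\beta_a/D$. We have $\theta_w(k)=-D^{-1}\int_0^1\sigma'(w-yk/D)\,dy$, which also defines $\theta_w(k)$ for $k\le0$. For $k\ge(K+2)D$ we have $\theta_w(k)=-\sigma(w)/k$. Thus
$$\nabla^j\theta_w(k)=O\big((k+D)^{-j-1}\big)\qquad(k\ge1,\ 0\le j\le3).\tag{12}$$

Let $\Gamma$ be a primitive of $Z$. With a constant $\lambda\ge1$ to be chosen below, define
$$\Phi(U):=\sum_{v\in U}\varphi(d_v)+\alpha M\int_{-1}^{K+1}\big(wR_U(w)-\Gamma(R_U(w))\big)\,dw,$$
$$f(F):=\sum_{U\subseteq V(F)}\lambda^{|U|}\exp\Phi(U).$$
The same formulas, with the same $D$, define $f$ on graphs with $r$ vertices.

We linearize $\Phi$ at $U$. Let $g$ and $\tilde u$ be given by (8) with $\tilde R=R_U$, and put
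$$\varphi_U(k):=\varphi(k)+\frac{g(k/D)}k,\qquad\Phi_U(W):=\sum_{v\in W}\varphi_U(d_v^W).$$
By (12) and Lemma 3.2(a), for large $D$ the function $\varphi_U$ is nonincreasing on $k\ge1$ and takes values in $[-1,\Lambda+1]$. Its differences obey the upper bounds of that lemma, with $2C_1$ in place of $C_1$. Since $\Gamma$ is convex with Lipschitz derivative,
$$-O\big(\alpha\|R_W-R_U\|_\infty^2\big)\le\Phi(W)-\Phi(U)-\big(\Phi_U(W)-\Phi_U(U)\big)\le0.\tag{13}$$
In particular, adding any vertex to $U$ increases $\Phi$ by at most $\Lambda+1$.

For distinct $i,j\in U$ put
$$\ell_i:=-\varphi_U(d_i)-\sum_{v\in U}a_{iv}\nabla\varphi_U(d_v),$$
$$J_{ij}:=a_{ij}\big(\nabla\varphi_U(d_i)+\nabla\varphi_U(d_j)\big)+\sum_{v\in U}a_{iv}a_{jv}\nabla^2\varphi_U(d_v).$$
Deleting $i$ from $U$ changes $\Phi_U$ by $\ell_i$, and deleting both $i$ and $j$ changes it by $\ell_i+\ell_j+J_{ij}$. If $i$ has at most $(K+1)D$ neighbors, then $-\Lambda-1\le\ell_i\le C_2$, for a constant $C_2>0$ independent of $\lambda$. We set $\lambda:=4\exp(C_2)/\nu$.

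**Random weights.** Fix $F$, and fix the partition $V_1,\dots,V_\alpha$ of Lemma 2.4(ii). Let $b$ be its number of bad pairs, and let $b_i$ be the number containing $i$. Call a class *large* if it has more than $KD$ vertices, and *small* otherwise. Let $B_1$ be the union of the large classes, and put $B:=B_1\cup\{i:b_i>D\}$. Then $|B|\le|B_1|+2b/D$, and vertices outside $B$ have at most $(K+1)D$ neighbors.

Choose $U$ at random with probability $\lambda^{|U|}\exp\Phi(U)/f(F)$. By (13), conditionally on the status of all other vertices,
$$\Pr(i\notin U)\ge c_0/\lambda\ \text{ for all }i,\qquad\Pr(i\notin U)\le\nu/4\ \text{ for }i\notin B.\tag{14}$$
Put $U':=U\setminus B$ and
$$x_i:=\begin{cases}\exp\ell_i,&i\in U',\\ \lambda,&i\in B\setminus U,\\ 0,&\text{otherwise.}\end{cases}$$
Write $S=S(x)$ and $X_a=\sum_{i\in V_a}x_i$. The $x_i$ are bounded, and the nonzero ones are at least $c_0$. By (14), any three of them are simultaneously nonzero with probability bounded away from zero. Together with Lemma 2.4(ii), this gives
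$$b=O(\mathbb ES),\qquad\mathbb E(\bar X/D)^2\ge c_1\tag{15}$$
for a constant $c_1>0$.

We now express (2) in terms of $x$. Note that $f(F-i-j)/f(F)=\Pr(i,j\notin U)$. To each set avoiding $i$ and $j$, add those of the two vertices which lie outside $B$. This is a bijection onto the sets $U$ with $x_ix_j\ne0$. By (12), it changes $R_U$ by $O(1/(\alpha D))$. Hence (13) gives
$$\lambda^2\Pr(i,j\notin U)=\mathbb E\big[x_ix_j\exp J_{ij}\big]+O\big(1/(\alpha D^2)\big),$$
where $J_{ij}$ is read as zero unless $i,j\in U'$. There is no error if $i,j\in B$. The sum of $|ta_{ij}-1|$ over the other pairs is $O(\alpha^2D^2)$. Therefore
$$\frac{\lambda^2}{f(F)}\sum_{i\ne j}(ta_{ij}-1)f(F-i-j)=\mathbb E\Big[tS+\kappa_3\alpha^2(\bar X/D)^2-(t-1)L\Big]+O(\alpha),\tag{16}$$
where
$$L:=\sum_ix_i^2-\sum_{i\ne j\in U'}\frac{ta_{ij}-1}{t-1}\,x_ix_j(\exp J_{ij}-1).$$
On $U'$, the bounds on the differences of $\varphi_U$ give $J_{ij}=O(1/D)$ and $\sum_{i\ne j}|J_{ij}|=O(m)$. Thus $L=O(m)$ for every $U$.

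**Comparison with cliques.** Put $\beta_a:=|U\cap V_a|$ for small classes and $\beta_a:=0$ for large ones. Let $u_a:=\tilde u(\beta_a)$, and define $L_a$ as in Lemma 3.3.

**Lemma 4.3.** *For every $U$,*
$$\sum_{a\text{ small}}|X_a-u_a|=O(b/D),\qquad L=\sum_aL_a+O\big(|B|+b/\sqrt D\big).$$

*Proof.* Let $F^0$ be the disjoint union of the cliques on the $V_a$. Define $d^0_v$, $\ell_i^0$, and $J^0_{ij}$ using $F^0$ in place of $F$, but with the same function $\varphi_U$. Put $x^0_i:=\exp\ell_i^0$ for $i\in U\setminus B_1$. Note that $|d_v-d_v^0|\le b_v$.

For $i\in U'\cap V_a$ we have
$$|\ell_i-\ell^0_i|=O\Big(b_i/D+\sum_{v\in V_a}b_v/D^2\Big).$$
Hence $\sum_{i\in U'}|x_i-x_i^0|=O(b/D)$. Since $x_i^0=u_a/\beta_a=O(1)$ on $U\cap V_a$, and $|B\setminus B_1|\le2b/D$, the first assertion follows.

We next bound $\sum_{i\ne j\in U'}|J_{ij}-J_{ij}^0|$. The terms involving $\nabla\varphi_U$ contribute $O(1/D)$ for each bad pair, and $O((b_i+b_j)/D^2)$ for each edge within a small class. Their total is $O(b/D)$. For the terms belonging to a common neighbor $v$ of $i$ and $j$, there are three cases.

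1. The vertex $v$ is a common neighbor in both graphs. There are at most $(KD)^2$ such pairs $(i,j)$, each contributing $O(b_vD^{-5/2})$.
2. It is a common neighbor in $F$ only. There are at most $2b_vd_v$ such pairs, each contributing $O((d_v+D)^{-2})$.
3. It is a common neighbor in $F^0$ only. The same estimate holds with $d_v^0$ in place of $d_v$.

The sum is therefore $O(b/\sqrt D)$.

Now $J^0_{ij}$ vanishes between classes and is $O(1/D)$ within small classes. In $L$, we drop the terms $x_i^2$ with $i\in B$, replace $J$ by $J^0$, replace the factors $(ta_{ij}-1)/(t-1)$ by $1$, replace $x$ by $x^0$, and extend both sums from $U'$ to $U\setminus B_1$. These steps cost $O(|B|)$, $O(b/\sqrt D)$, $O(b/D)$, $O(b/D)$, and $O(|B|)$, respectively. Within a small class,
$$x_i^0x_j^0\exp J_{ij}^0=\frac{\tilde u(\beta_a)\tilde u(\beta_a-1)}{\beta_a(\beta_a-1)},$$
so this class contributes exactly $L_a$ to the resulting expression. □

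Call $U$ *typical* if it omits at most $\nu m/2$ vertices outside $B$, and $\sum_{i\in B_1}x_i\ge c_0|B_1|/2$. The set $B_1$ is either empty or has more than $D$ elements. By (14), comparison with independent trials, and Chernoff's bound, $U$ is typical with probability at least $1-2\exp(-c_2D)$, for a constant $c_2>0$.

**Lemma 4.4.** *For typical $U$,*
$$L\le\gamma_1S+\kappa_2\alpha(\bar X/D)^2+o(S+b+\alpha).$$

*Proof.* Put $\Theta:=S+b$. Since $L=O(\alpha D)$, we may assume that $\Theta\le\alpha D^{5/4}$. The definition of $S$ gives
$$\sum_a(X_a-\bar X)^2=S+O(b)=O(\Theta).\tag{17}$$

We first check the hypotheses of Lemma 3.3. At least half of the classes have $|V_a|\le2D$, and hence $u_a\le P+O(1)$. Averaging over them, and using (17) and Lemma 4.3, we obtain $\bar X\le P+o(D)\le D$.

Let $n_1\le|B_1|/(KD)$ be the number of large classes. By typicality, the choice of $K$, and the Cauchy–Schwarz inequality,
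$$\frac{c_0|B_1|}4\le\sum_{a\text{ large}}(X_a-\bar X)=O\big(\sqrt{|B_1|\Theta/D}\big).$$
Thus
$$|B|=O(\Theta/D)=o(m),\qquad n_1=O(\Theta/D^2).\tag{18}$$
Typicality now gives $(1-\nu)D\le\langle\beta_a\rangle\le D$. At least $\alpha/(4K)$ classes therefore have $\beta_a\ge D/2$, and hence $u_a\ge P-O(1)$. Averaging over these gives $\bar X\ge P-o(D)$, so that
$$\bar X/D=\delta+o(1).\tag{19}$$

Let $R$ belong to the points $\beta_a/D$. By (12),
$$\|R_U-R\|_\infty=O\big((b/D^2+n_1)/\alpha\big)=O(D^{-3/4}).$$
We may thus apply Lemma 3.3 with $c=\bar X$. The function $T$ is $2D^{3/4}$-Lipschitz and is bounded by $D^{3/2}$. By Lemma 4.3, replacing each $u_a$ by $X_a$ in the argument of $T$ costs $O(bD^{-1/4}+n_1D^{3/2})=o(\Theta)$. Using Lemma 4.3 and (18) once more, we get
$$L\le\gamma_1\sum_aT(X_a-\bar X)+\kappa_2\delta^2\alpha+o(\Theta).\tag{20}$$

It remains to compare this sum with $S$. Define $\varrho(X):=(T(X-\bar X)-T(\bar X))/X$ for $X>0$, and $\varrho(0):=0$. By (19), this function vanishes on $[0,P/4]$. It is therefore $O(D^{-1/4})$-Lipschitz. If $a(i)$ denotes the class of $i$, then
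$$\sum_aT(X_a-\bar X)=\alpha T(\bar X)+\sum_ix_i\,\varrho(X_{a(i)}).$$
The same identity holds for the partition of Lemma 2.4(i), whose classes we denote by $a'(i)$. A pair separated by exactly one of the two partitions is bad for one of them. Hence
$$\sum_ix_i\,|X_{a(i)}-X'_{a'(i)}|=O(b+S),$$
and consequently
$$\sum_aT(X_a-\bar X)\le\sum_a(X'_a-\bar X)^2+O(D^{-1/4}\Theta)\le S+o(\Theta).$$
Substituting this and (19) into (20) proves the lemma. □

**Completion of the proof.** The atypical sets contribute $O(m\exp(-c_2D))=o(\alpha)$ to $\mathbb EL$. Since $\gamma_1<1$ and $b=O(\mathbb ES)$, Lemma 4.4 yields
$$\mathbb EL\le\mathbb ES+\kappa_2\alpha\,\mathbb E(\bar X/D)^2+o(\alpha).$$
As $t=(1+o(1))\alpha$, the right-hand side of (16) is at least
$$(\kappa_3-\kappa_2-o(1))\,\alpha^2\,\mathbb E(\bar X/D)^2-o(\alpha^2).$$
By (15), this is positive for large $\alpha$ and $D$. Thus (2) holds, and Lemma 2.3 gives the upper bound in Theorem 4.1. □

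### 4.2. Proof of the lower bound

By Lemma 2.1 we may assume that $G$ has $\alpha$ vertices and no edges. Fix $y_0\in(a_1,0)$. In this subsection, constants depend only on $y_0$. Put $\Delta:=2|y_0|\alpha/(3r)$, which we may assume is at most $1$. Define a linear functional on polynomials by
$$\mathcal L(z^\beta):=\prod_{i=1}^\alpha\mathrm{Ai}(y_0+\beta_i\Delta)>0.$$
If $q$ is a multiplier of degree $r$ and $qp_t$ has nonnegative coefficients, then $\mathcal L(z^\beta p_t)\ge0$ for some monomial $z^\beta$ of degree $r$. For this $\beta$, write $y_i:=y_0+\beta_i\Delta$ and
$$\frac{\mathrm{Ai}(y_i+\Delta)}{\mathrm{Ai}(y_i)}=1+w_i,\qquad\frac{\mathrm{Ai}(y_i+2\Delta)}{\mathrm{Ai}(y_i)}=1+2w_i+v_i.$$
With $W:=\sum_iw_i$, expansion gives
$$\begin{aligned}0\le\frac{\mathcal L(z^\beta p_t)}{\mathcal L(z^\beta)}&=\alpha(t-\alpha)+2(t-\alpha)W-W^2+(t-1)\sum_iv_i+\sum_iw_i^2\\&\le t(t-\alpha)+(t-1)\sum_iv_i+\sum_iw_i^2.\end{aligned}\tag{21}$$

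The Airy equation implies that
$$v_i=\int_0^\Delta\!\!\int_0^\Delta(y_i+\tau+\tau')\frac{\mathrm{Ai}(y_i+\tau+\tau')}{\mathrm{Ai}(y_i)}\,d\tau\,d\tau'.$$
It follows that, for a constant $C$,
$$v_i\le\Delta^2(y_i+C\Delta),\qquad w_i^2\le C\Delta^2(1+y_i-y_0).$$
For $y_i\in[y_0,0]$, both inequalities hold by compactness. For $y_i\ge0$, they hold because $\mathrm{Ai}$ is decreasing and convex there, and $(\mathrm{Ai}'(y)/\mathrm{Ai}(y))^2=O(1+y)$.

Now $\sum_iy_i=\alpha y_0+r\Delta=-\alpha|y_0|/3$. Dividing (21) by $t\ge\alpha$, we obtain
$$t-\alpha\ge\alpha\Delta^2\Big(\frac{|y_0|}3-O\Big(\Delta+\frac1\alpha\Big)\Big)=\Big(\frac{4|y_0|^3}{27}-O\Big(\frac\alpha r+\frac1\alpha\Big)\Big)\frac{\alpha^3}{r^2}.$$
Choosing $y_0$ close to $a_1$ completes the proof of Theorem 4.1. □

## 5. Graphs with stability number two

It was shown in [8, Theorem 5.1] that $\zeta^{(1)}(G)\le3$ if $\alpha(G)=2$. For these graphs we can compute $\eta^{(r)}$ at every order. The two-vertex case is the classical result on binary forms [5, 10]. We transfer it by Stanley's substitution for symmetric functions [14], using a positivity property that goes back to Cartier and Foata [4].

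**Theorem 5.1.** *If $\alpha(G)=2$ and $r\ge1$, then*
$$\eta^{(r)}(G)=1+\frac1{\cos(\pi/(r+2))}.$$

*Proof.* Put $\theta:=\pi/(r+2)$. For the edgeless graph on two vertices, $p_t=(t-1)(X^2+Y^2)-2XY$. If $2\le t<1+1/\cos\theta$, this form vanishes at a point $(X,1)$ with $|X|=1$ and $0\le\arg X<\theta$. At this point all monomials of degree $r+2$ lie in a sector of angle less than $\pi$, so no nontrivial nonnegative combination of them vanishes. Lemma 2.1 now gives the lower bound.

For $t=1+1/\cos\theta$, the symmetric multiplier $q_0:=\sum_{j=0}^r\sin((j+1)\theta)X^jY^{r-j}$ satisfies
$$q_0\,p_t=(X^{r+2}+Y^{r+2})\tan\theta.$$
Substitute $e_1:=\sum_vz_v$ for $X+Y$, and for $XY$ substitute the sum $e_2$ of $z_vz_w$ over the nonedges $\{v,w\}$ of $G$. The binary form $p_t$ then becomes the form $p_t$ of $G$. The image of $q_0$ is nonzero, as one sees by restricting to a stable pair. Every symmetric binary multiplier is a nonnegative combination of the forms $(XY)^j(X^k+Y^k)$. It therefore suffices to show that the images of the $X^k+Y^k$ have nonnegative coefficients, or equivalently that the power series $-\log(1-e_1+e_2)$ does.

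For $W\subseteq V$, let $I_W$ be the sum of $\prod_{v\in W'}(-z_v)$ over the stable sets $W'\subseteq W$, so that $I_V=1-e_1+e_2$. If $v\in W$ has closed neighborhood $v^\perp$, then
$$\log\frac{I_{W-v}}{I_W}=-\log\Big(1-z_v\frac{I_{W\setminus v^\perp}}{I_{W-v}}\Big).$$
The quotient on the right is a product of quotients of the type on the left, for smaller sets. By induction on $|W|$, all these logarithms have nonnegative coefficients. Their sum along a maximal chain from $V$ to $\emptyset$ is $-\log I_V$. □

## 6. Conclusions and future work

Optimizing the multiplier reduces the number of liftings in the linear programming scheme of [8] from $\alpha^2-1$ to $(\sqrt\kappa+o(1))\alpha^{3/2}$ as $\alpha\to\infty$. No multiplier with nonnegative coefficients does asymptotically better on any graph. Such certificates thus remain weaker than the semidefinite ones, for which $\alpha-1$ liftings suffice [3]. These results concern the degree of the certificates, and they do not give an algorithm faster than enumerating stable sets.

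By (1), the bound $\zeta^{(r)}(G)$ depends only on $r$ and $\alpha(G)$. We have proved the same for $\eta^{(r)}(G)$ when $\alpha(G)=2$, and for the leading term of its error when $\alpha$ and $r/\alpha$ are large. We do not know whether it holds exactly for all graphs. It would also be useful to have a moderate explicit value for $N$ in Theorem 4.1.
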